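# A Short Proof of the Generalization Bound for Flexible Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible Prediction Sets (FPS) shrinks conformal prediction sets by learning an increasing transformation of the predicted class probabilities. Its main guarantee bounds the excess surrogate set size of the learned transformation, and the existing proof invokes a vector contraction inequality and Dudley's entropy bound. We give a proof that needs neither. The change in the loss between two transformations is controlled by their expected distance at **one random point**. After one replacement step, the theorem therefore reduces to the variance of a sum of random signs. The only result quoted in the proof is McDiarmid's inequality, and all constants are explicit. We also correct the statement: the coefficient of the confidence term, originally called universal, must grow linearly with the number of classes. Our bound attains this order.

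## 1 Introduction

Conformal prediction turns a classifier into a set-valued predictor with finite-sample coverage (Vovk et al., 2005). Adaptive Prediction Sets (APS; Romano et al., 2020) and their regularized version (RAPS; Angelopoulos et al., 2021) do so by thresholding cumulative sums of sorted class probabilities. FPS (Anonymous, n.d.) first passes each probability through an increasing function, which is tuned to minimize a smoothed set size.

The FPS paper has three theorems. Its coverage theorem is an instance of the standard split conformal guarantee, and its stationarity theorem applies the descent lemma. We treat the result that says whether tuning generalizes, its Theorem 2. The proof given there shows that the loss is Lipschitz in the supremum norm. It then passes to Rademacher complexities, removes the loss by vector contraction, and appeals to Dudley's bound.

The supremum norm is what makes this machinery necessary, and it discards useful information. With the same constant, the loss is Lipschitz in an *average* over the points at which it evaluates the transformation. An average can be replaced by one random point, and the value of a function at a point is an integral of its derivative.

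This paper makes two contributions:

- **An elementary proof.** Theorem 1 is proved without covering numbers or chaining, and without quoting a symmetrization or contraction theorem. The proof also allows the conformal threshold to be recomputed for each transformation.
- **The correct confidence term.** The loss ranges over $[0,K]$ for $K$ classes, and the original statement omits the resulting factor $K$. Proposition 1 shows that this factor cannot be removed in general. Corollary 1 recovers the original inequality, with universal constants, in a range of confidence levels that is very wide for the parameters used in practice.

## 2 Related work

**Learning small prediction sets.** Stutz et al. (2022) train classifiers with a sigmoid surrogate of set size, and Liu et al. (2024) tune an order-preserving adapter. Bai et al. (2022), Shi et al. (2025) and Jia et al. (2025) give learning bounds for related objectives. The closest work is the FPS paper, from which we take the model, the form of the bound and the count that produces the constant $L_K$. We know of no other written proof of its bound.

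**Contraction inequalities.** The scalar contraction inequality appears in Ledoux & Talagrand (1991), and Meir & Zhang (2003) give a short proof. Maurer (2016) extends it to losses that are Lipschitz in the Euclidean norm. The supremum-norm version of Foster & Rakhlin (2019) uses chaining (Dudley, 1967) and fat-shattering dimensions, and it incurs additional dimensional and logarithmic factors.

**Borrowed techniques.** Our replacement step combines three known devices: an independent copy of the data (Vapnik & Chervonenkis, 1971), the pairing of two suprema (Meir & Zhang, 2003), and writing a distance as an expectation (Maurer, 2016). The subsequent variance calculation is the usual one for linear classes (Bartlett & Mendelson, 2002), applied to the derivative as in Koksma's inequality (Kuipers & Niederreiter, 1974). What we add is the reduction of the whole FPS loss, threshold included, to one random evaluation. This lets a single inequality do the work of both symmetrization and contraction.

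## 3 Preliminaries

**Data.** Each input yields a vector $S\in[0,D]^K$. For APS it lists the predicted probabilities in decreasing order, and for RAPS a penalty is added to the later entries. The optimization sample $S_1,\dots,S_n$ consists of independent copies of $S$. An independent calibration sample supplies vectors $s^c_1,\dots,s^c_m$ and the ranks $r_1,\dots,r_m$ of their true labels. We condition on the calibration sample throughout.

**Transformations.** Let $\mathcal F$ be the set of strictly increasing $f\in C^1([0,D])$ with $f(0)=0$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,D]$. The class $\mathcal G\subset\mathcal F$ consists of the functions

$$
g_{\mathbf a}(s)=\int_0^s\exp\Big(a_0+\sum_{j=1}^M\big(a_{2j-1}\sin jt+a_{2j}\cos jt\big)\Big)\,dt,\qquad \mathbf a\in\mathbb R^{2M+1}.
$$

Write $\mathcal G_A=\{g_{\mathbf a}:\|\mathbf a\|_1\le A\}$. Every $g\in\mathcal G_A$ satisfies $0\le g'\le e^A$.

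**Surrogate set size.** At miscoverage level $\alpha$, the threshold $\tau(f)$ is the $\lceil(m+1)(1-\alpha)\rceil$-th smallest of the scores $\sum_{j\le r_i}f(s^c_{i,j})$. As in FPS, this index is assumed to be at most $m$. With $\sigma(z)=1/(1+e^{-z})$ and temperature $\beta>0$, define

$$
\ell(f,s)=\sum_{k=1}^K\sigma\Big(\beta^{-1}\Big\{\tau(f)-\sum_{j\le k}f(s_j)\Big\}\Big)\in[0,K],
$$

$$
\mathcal L(f)=\mathbb E\,\ell(f,S),\qquad \mathcal L_n(f)=\frac1n\sum_{i=1}^n\ell(f,S_i).
$$

Each score has at most $K$ terms, and an order statistic moves by no more than the largest change in its inputs. Hence, for $f,h\in\mathcal F$,

$$
0\le\tau(f)\le Kf(D),\qquad |\tau(f)-\tau(h)|\le K\|f-h\|_\infty. \tag{1}
$$

The upper bound uses nothing else about $\tau$. It therefore also covers a *frozen* threshold $\tau(f)=\sum_{j\le q}f(s^c_j)$, where one calibration example serves for all $f$.

**McDiarmid's inequality** (McDiarmid, 1989). Let $\Phi$ be a measurable function of $n$ independent variables that changes by at most $c$ when any one variable is changed. For $\delta\in(0,1)$, with probability at least $1-\delta$,

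$$
\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\delta)/2}.
$$

## 4 Random evaluation points

**The threshold as a function value.** Extend every $f\in\mathcal F$ linearly to $[-D,0]$ by setting $f(x)=x\,\tau(f)/(KD)$. Then $\tau(f)=-Kf(-D)$, so

$$
\ell(f,s)=\sum_{k=1}^K\sigma\Big(-\beta^{-1}\Big\{Kf(-D)+\sum_{j\le k}f(s_j)\Big\}\Big). \tag{2}
$$

For $g\in\mathcal G_A$, (1) shows that the new slope lies between $0$ and $g(D)/D\le e^A$. Thus $0\le g'\le e^A$ on all of $[-D,D]\setminus\{0\}$.

**Sampling one evaluation.** The $k$-th term of (2) evaluates $f$ at $-D$, counted $K$ times, and at $s_1,\dots,s_k$. Listing these points for all $k$ gives

$$
K^2+\frac{K(K+1)}2=4\beta L_K\ \text{ entries},\qquad\text{where } L_K:=\frac{K(3K+1)}{8\beta}.
$$

Let $\mu_s$ be the law of a uniformly chosen entry of this list. It does not depend on $f$.

## 5 Theoretical results

The proofs are in Appendices A and B. The original statement can be read with or without the constraint $\|\mathbf a\|_1\le A$ on the comparison class. To cover both readings, let $\mathcal H$ be either $\mathcal G_A$ or $\mathcal G$.

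**Assumption 1** (Approximate minimization)**.** The learned transformation $\hat g$ lies in $\mathcal G_A$ and satisfies $\mathcal L_n(\hat g)\le\inf_{h\in\mathcal H}\mathcal L_n(h)+\varepsilon_{\rm opt}$.

**Theorem 1** (Generalization bound)**.** *Let Assumption 1 hold. Fix any $f^\star\in\mathcal F$ and put $\delta_M=\inf_{h\in\mathcal H}\|h-f^\star\|_\infty$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal L(\hat g)-\mathcal L(f^\star)\le C_1L_K\frac{De^A}{\sqrt n}+C_2\sqrt{\frac{\log(1/\delta)}n}+L_K\delta_M+\varepsilon_{\rm opt}, \tag{3}
$$

*where $C_1=2$ and $C_2=\sqrt2\,K$. In particular, suppose that $f^\star$ minimizes $\mathcal L$ over $\mathcal F$, that $K,\beta,D,A$ are fixed, and that $n,M\to\infty$ with $\delta_M\to0$. Then*

$$
0\le\mathcal L(\hat g)-\mathcal L(f^\star)\le\varepsilon_{\rm opt}+o_{\mathbb P}(1).
$$

The FPS paper writes the last conclusion with an equality sign, which must be read as an upper bound because Assumption 1 remains true when $\varepsilon_{\rm opt}$ is increased. It also states (3) with both constants universal. That form holds in the following range.

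**Corollary 1** (Universal constants)**.** *If $\log(1/\delta)\le(KDe^A/\beta)^2$, then (3) holds with probability at least $1-\delta$ for $C_1=6$ and $C_2=0$.*

The main FPS experiments have $\beta=1$, $D\ge1$ and $K\ge77$, so this range includes every $\delta\ge e^{-5929}$. Without a restriction on $\delta$, the claim of universal constants is false.

**Proposition 1** (The factor $K$ is necessary)**.** *Let $K\ge24$ be even, $D=\beta=1$, $\alpha=0.1$ and $m=n$. There are a distribution of labels and sorted probability vectors, and values of $A$ and $M$, with the following property. For any $C_1$, any $C_2<K/32-3$ and all large $n$, with probability greater than $\delta=e^{-n}$, a minimizer $f^\star$ of $\mathcal L$ over $\mathcal F$ exists and (3) fails. This happens both for exact empirical minimization over $\mathcal G_A$ and for a run of the FPS tuning algorithm.*

## 6 Conclusion and future work

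The FPS bound follows from the fact that the loss is controlled by one random evaluation of a function with bounded derivative. The trigonometric parameterization plays no role in the estimation error, which explains why that error is independent of $M$. Like the original, our result concerns the surrogate size given the calibration sample. We have not determined the best dependence of the first term of (3) on $K$ and $A$.

## References

A. N. Angelopoulos, S. Bates, M. I. Jordan, and J. Malik. Uncertainty sets for image classifiers using conformal prediction. In *ICLR*, 2021.

Anonymous. Efficient conformal prediction with order-preserving predictions for classifiers. Manuscript under double-blind review, n.d.

Y. Bai, S. Mei, H. Wang, Y. Zhou, and C. Xiong. Efficient and differentiable conformal prediction with general function classes. In *ICLR*, 2022.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

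R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

X. Jia, Y. Shi, Z. Liu, Y. Xu, and Y. Yan. Cost-sensitive conformal training with provably controllable learning bounds. arXiv:2511.17861, 2025.

L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

K. Liu, H. Zeng, J. Huang, H. Zhuang, C.-M. Vong, and H. Wei. C-Adapter: Adapting deep classifiers for efficient conformal prediction sets. arXiv:2410.09408, 2024.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, pp. 3–17, 2016.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

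R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

Y. Romano, M. Sesia, and E. Candès. Classification with valid and adaptive coverage. In *NeurIPS*, 2020.

Y. Shi, H. Shahrokhi, X. Jia, X. Chen, J. R. Doppa, and Y. Yan. Direct prediction set minimization via bilevel conformal classifier training. In *ICML*, 2025.

D. Stutz, K. Dvijotham, A. T. Cemgil, and A. Doucet. Learning optimal conformal classifiers. In *ICLR*, 2022.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Since $\sigma$ is $\frac14$-Lipschitz, (2) gives the first inequality below for all $f,h\in\mathcal F$, and (1) gives the second:

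$$
|\ell(f,s)-\ell(h,s)|\le L_K\int|f-h|\,d\mu_s\le L_K\|f-h\|_\infty. \tag{4}
$$

All suprema below are over $\mathcal G_A$. They are measurable because the expressions involved are continuous in $\mathbf a$.

**Step 1 (Replace each loss by one evaluation).** Let $S'$ be an independent copy of $S$. Given both, draw $T$ from $(\mu_S+\mu_{S'})/2$, and let $\zeta$ be an independent uniform sign. The process $\xi(g)=\ell(g,S')-\ell(g,S)$ has the same law as $-\xi$. By its definition and (4),

$$
\mathbb E[\xi(g)\mid S]=\mathcal L(g)-\ell(g,S),\qquad \xi(g)-\xi(h)\le2L_K\,\mathbb E\big[|g(T)-h(T)|\,\big|\,S,S'\big].
$$

Hence, for every continuous $F:\mathcal G_A\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup_g\{F(g)+\mathcal L(g)-\ell(g,S)\}
&\le\mathbb E\sup_g\{F(g)+\xi(g)\}+\mathbb E\sup_h\{F(h)-\xi(h)\}\\
&\le\mathbb E\sup_{g,h}\{F(g)+F(h)+2L_K|g(T)-h(T)|\}\\
&=2\,\mathbb E\sup_g\{F(g)+2L_K\,\zeta g(T)\}.
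\end{aligned}
$$

Each inequality moves a conditional expectation outside a supremum. For the equality, drop the absolute value by symmetry in $g$ and $h$. The supremum then splits into the cases $\zeta=1$ and $\zeta=-1$.

Let $(\zeta_i,T_i)$ be independent copies of $(\zeta,T)$, independent of the data. Apply the inequality for $i=1,\dots,n$ in turn, each time conditioning on the other $n-1$ summands and taking their sum as $F$. This gives

$$
\mathbb E\sup_g\sum_{i=1}^n\{\mathcal L(g)-\ell(g,S_i)\}\le2L_K\,\mathbb E\sup_g\sum_{i=1}^n\zeta_ig(T_i). \tag{5}
$$

**Step 2 (Integrate the derivative).** We have $g(x)=\int_{-D}^Dg'(t)\chi_x(t)\,dt$, where $\chi_x=\mathbf 1_{[0,x]}$ for $x\ge0$ and $\chi_x=-\mathbf 1_{[x,0]}$ for $x<0$. The variable $W(t)=\sum_i\zeta_i\chi_{T_i}(t)$ is symmetric with $\mathbb EW(t)^2\le n$, so its positive part satisfies $\mathbb EW(t)^+\le\sqrt n/2$. Since $0\le g'\le e^A$,

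$$
\mathbb E\sup_g\sum_{i=1}^n\zeta_ig(T_i)=\mathbb E\sup_g\int_{-D}^Dg'(t)W(t)\,dt\le e^A\int_{-D}^D\mathbb EW(t)^+\,dt\le De^A\sqrt n. \tag{6}
$$

**Step 3 (Concentrate).** Put

$$
\Phi=\sup_g\{\mathcal L(g)-\mathcal L_n(g)\}-\{\mathcal L(f^\star)-\mathcal L_n(f^\star)\}.
$$

Assumption 1 and (4) give

$$
\mathcal L(\hat g)-\mathcal L(f^\star)\le\Phi+\mathcal L_n(\hat g)-\mathcal L_n(f^\star)\le\Phi+L_K\delta_M+\varepsilon_{\rm opt}.
$$

The second term of $\Phi$ has mean zero, so (5) and (6) give $\mathbb E\Phi\le2L_KDe^A/\sqrt n$. Changing one $S_i$ changes $\Phi$ by at most $2K/n$, and McDiarmid's inequality yields (3). The limiting statement follows because, for each fixed $\delta$, the first three terms of (3) tend to zero. □

### A.2 Proof of Corollary 1

*Proof.* Since $L_K\ge3K^2/(8\beta)$, the hypothesis gives $K\sqrt{2\log(1/\delta)}\le\sqrt2\,K^2De^A/\beta\le4L_KDe^A$. Substitute this into Theorem 1. □

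### A.3 The approximation term

The condition $\delta_M\to0$ is a hypothesis of the limiting statement, here and in the original. For $\mathcal H=\mathcal G$ and $D<2\pi$ it holds automatically, by the following argument from the FPS paper.

Given $\eta>0$, extend $\log(f^{\star\prime}+\eta)$ from $[0,D]$ to a continuous $2\pi$-periodic function. By the Weierstrass theorem, it is a uniform limit of trigonometric polynomials. Exponentiating and integrating gives functions $g_{\mathbf a}$ that converge uniformly to $f^\star(s)+\eta s$. Thus $\limsup_M\delta_M\le\eta D$ for every $\eta>0$.

## B Necessity of the factor $K$

This appendix is not used in the proof of Theorem 1.

### B.1 Proof of Proposition 1

*Proof.* Put $\psi=\sigma-\frac12$. This function is odd, increasing, and concave on $[0,\infty)$, and $\psi(2)-\psi(1)>1/8$.

**Step 1 (The distribution).** There are two equally likely types of example, with ties in the ranking broken by class index:

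- $U=(\frac12,\frac12,0,\dots,0)$, whose true label has rank $1$;
- $V=(\frac1K,\dots,\frac1K)$, whose true label has rank $K$.

With probability tending to one, each type makes up at least a quarter of the calibration sample. For such a sample and $n\ge9$,

$$
\tau=\tau(f)=\max\{x,Ky\},\qquad x=f(1/2),\quad y=f(1/K).
$$

Put $u(f)=\ell(f,U)-K/2$ and $v(f)=\ell(f,V)-K/2$. Then

$$
\begin{aligned}
u(f)&=\psi(\tau-x)+(K-1)\psi(\tau-2x)\ge-(K-1)\psi(\tau),\\
v(f)&=\sum_{k=1}^K\psi(\tau-ky)\ge\sum_{j=1}^{K-1}\psi(j\tau/K).
\end{aligned} \tag{7}
$$

Concavity gives $v(f)\ge\frac{K-1}2\psi(\tau)\ge0$. Hence $u\ge-2v$, and

$$
\mathcal L(f)=\frac K2+\frac{u(f)+v(f)}2\ge\frac K2-\frac{v(f)}2. \tag{8}
$$

**Step 2 (A population minimizer).** Choose $p>1$ with $(K/2)^p=K$. For each $t>0$, the function $f_t(s)=t(2s)^p$ lies in $\mathcal F$, has $x=Ky=\tau=t$, and attains equality in both lines of (7). Minimizing $\mathcal L-K/2$ over $\mathcal F$ therefore amounts to minimizing

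$$
R(t)=\frac12\sum_{j=1}^{K-1}\{\psi(jt/K)-\psi(t)\},\qquad t>0.
$$

This continuous function tends to zero as $t\to0$ and as $t\to\infty$. All its terms are negative, and those with $j\le K/2$ give $R(2)\le-K/32$. So a minimizer $f^\star$ exists, can be chosen independently of $n$, and satisfies

$$
\mathcal L(f^\star)\le K/2-K/32. \tag{9}
$$

**Step 3 (An unrepresentative sample).** By Appendix A.3, we can fix $M$ and $A$ so that $L_K\delta_M\le1$ for both choices of $\mathcal H$, and so that $K^2e^{2-A}\le4$.

Run the FPS algorithm for one gradient step from $(1-A,0,\dots,0)$. The gradient there is bounded uniformly in the data, so a small enough learning rate moves the coefficients by at most $1$ in $\ell_1$ norm. The output $\hat g$ lies in $\mathcal G_A$ and has $\hat g'\le e^{2-A}$. Therefore

$$
v(\hat g)\le K\tau(\hat g)/4\le K^2e^{2-A}/4\le1.
$$

Consider the event that the calibration sample is as in Step 1 and every $S_i$ equals $V$. Its probability is $(1-o(1))2^{-n}$, which exceeds $e^{-n}$ for large $n$. On this event $\mathcal L_n=K/2+v$, so an exact empirical minimizer over $\mathcal G_A$ also has $v(\hat g)\le1$. Since $v\ge0$, either estimator has empirical suboptimality $\varepsilon_{\rm opt}\le1$ there.

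By (8) and (9), the left side of (3) is at least $K/32-1/2$. With $\delta=e^{-n}$, the right side is at most $C_2+2+o(1)$. Thus (3) fails for all large $n$. □

### B.2 Frozen thresholds

Proposition 1 uses the threshold as FPS defines it, namely as a quantile of the transformed scores. The factor $K$ is also necessary for a frozen threshold and general inputs in $[0,1]^K$.

Take $U=(\frac14,\frac14,\frac14,\frac14,0,\dots,0)$, $V=(\frac14,0,\dots,0)$ and $\tau(f)=2y$, where $y=f(1/4)$. Then $v=K\psi(y)$ and $u=-(K-3)\psi(2y)\ge-2v$, which gives (8). The function $(u+v)/2$ tends to $0$ as $y\to0$ and to $3/4$ as $y\to\infty$. At $y=1$ it is at most $-K/16+3/4\le-K/32$. So a minimizer exists and satisfies (9), and Step 3 applies as before.

Here $V$ does not sum to one. We claim no lower bound for the variant that both freezes the threshold and requires normalized inputs, although Theorem 1 and Corollary 1 hold for it as well.
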